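\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\underline\lambda}
\newcommand{\lmax}{\overline\lambda}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\osc}{osc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Exact recovery by Langevin dynamics below $N^{p-2}$ samples]{Exact recovery by Langevin dynamics below $N^{p-2}$ samples: an Arrhenius law for multi-spiked tensor PCA}
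\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multi-spiked tensor PCA, Langevin dynamics, exact recovery, metastability}

\begin{abstract}
We consider Langevin dynamics for estimating $r$ orthogonal spikes from $M$ noisy tensors of order $p\ge3$ in dimension $N$. Ben Arous, Gerbelot and Piccolo proved exact recovery when $M\gtrsim N^{p-1}$ and the signal-to-noise ratios (SNRs) are separated by large factors. We show that, at any sufficiently small fixed inverse temperature $\beta$, all spikes are exactly recovered with probability tending to one whenever $1\ll M\ll N^{p-2}$ and the SNRs $\lambda_k$ are distinct. The $k$th spike is found at time
\[
\exp\Big\{\Big(\tfrac{p-2}{2p}+o(1)\Big)N\big(p\beta\lambda_k^2\sqrt M\big)^{-2/(p-2)}\Big\}.
\]
The sample complexity of recovery in polynomial time is therefore of order exactly $(N/\log N)^{p-2}$. For even $p$, this many samples suffice at every positive temperature for recovery up to a permutation. The main ingredient is a reduction to finite-dimensional reversible diffusions that stays valid on the time scale of rare events.
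\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A gradient method started at random in high dimension is nearly orthogonal to the signal it seeks, and there the signal exerts very little force. Tensor PCA \cite{RM} is the standard model for this difficulty. With one spike and tensors of order $p$, the signal overcomes the entropy at the starting point once the number of samples exceeds $N^{p-2+\delta}$ \cite{BGJ}.

Ben Arous, Gerbelot and Piccolo \cite{BGP} extended this analysis to $r$ orthogonal spikes. They ask for \emph{exact recovery}, meaning that the $k$th column of the estimator aligns with the $k$th spike. Their main result \cite[Theorem 1.3]{BGP} recovers the leading spike from $N^{p-2+\delta}$ samples and the others from order $N^{p-1}$ samples. For success probability $1-1/\eta$, it requires consecutive SNRs to differ by a factor $C(\eta\sqrt{\log\eta})^{p-2}$. For odd $p$, it covers only the spikes whose initial correlation is positive.

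We study the same dynamics with $o(N^{p-2})$ samples. The initial correlations are then too small to grow, and each column must wait for a thermal fluctuation to carry it over a free energy barrier. At high temperature we compute these waiting times to leading exponential order. The initial condition is forgotten during the wait, so the SNRs alone decide which column finds which spike. As a result, the separation factor and the sign condition both disappear, and the success probability tends to one. The wait is polynomial in $N$ down to $(N/\log N)^{p-2}$ samples, and no further.

\subsection{Setting}

Fix integers $p\ge3$ and $r\ge1$, and SNRs $\lmax\ge\lambda_1\ge\dots\ge\lambda_r\ge\lmin>0$. The spikes are the columns of a matrix $V=[v_1,\dots,v_r]$ in the normalized Stiefel manifold
\[
\mathcal S_{N,r}=\{X=[x_1,\dots,x_r]\in\R^{N\times r}:X^\top X=N\,\mathrm{Id}\}.
\]
Each of the $M$ observations is $\sum_i\lambda_i\sqrt N(v_i/\sqrt N)^{\otimes p}$ plus an independent tensor with i.i.d.\ standard Gaussian entries. As explained in \cite[Section 1.1]{BGP}, maximum likelihood estimation amounts to minimizing
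\[
H(X)=\sum_{j}\lambda_jh(x_j)-N\sqrt M\sum_{i,j}\lambda_i\lambda_jm_{ij}^p,\qquad h(x)=N^{-\frac{p-1}2}\ip{W}{x^{\otimes p}}.
\]
Here $W$ has i.i.d.\ standard Gaussian entries, and $m_{ij}=\ip{v_i}{x_j}/N$ are the \emph{correlations}.

\subsection{Langevin dynamics}

Give $\mathcal S_{N,r}$ the Euclidean metric. We write $\nabla,\Delta$ for Riemannian derivatives and $\hat\nabla$ for Euclidean ones. Langevin dynamics at inverse temperature $\beta\in(0,\infty)$ is the diffusion with generator $\Delta-\beta\ip{\nabla H}{\nabla\cdot}$. Its It\^o form is
\begin{equation}\label{eq:sde}
dX_t=\sqrt2\,\mathsf P_{X_t}dB_t-c_NX_t\,dt-\beta\,\mathsf P_{X_t}\hat\nabla H(X_t)\,dt,\qquad c_N=1-\frac{r+1}{2N}.
\end{equation}
Here $B$ is a standard Brownian motion in $\R^{N\times r}$, and $\mathsf P_XA=A-X\sym(X^\top A)/N$ is the tangent projection, with $\sym$ the symmetric part. The point $X_0$ is uniformly distributed, and $X_0,W,B$ are independent. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$.

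\subsection{Main results}

Throughout, $\beta$ is fixed and $1\ll M\ll N^{p-2}$. Set
\[
\Lambda=\beta\sqrt M,\qquad \rho=\Lambda^{-\frac1{p-2}},\qquad L=N\rho^2 .
\]
The assumption on $M$ says that $\rho\to0$ and $L\to\infty$, at arbitrary rates. For $\kappa>0$, the function $z^2/2-\kappa z^p$ on $(0,\infty)$ has maximizer and maximum
\[
z_*(\kappa)=(p\kappa)^{-\frac1{p-2}},\qquad I(\kappa)=\frac{p-2}{2p}(p\kappa)^{-\frac2{p-2}}.
\]
We write $I_k=I(\lambda_k^2)$.

\begin{thm}[Exact recovery and Arrhenius law]\label{thm:main}
There are $\beta_0,K>0$, depending only on $p,r,\lmin,\lmax$, with the following property. Let $\beta\le\beta_0$, $\lambda_1>\dots>\lambda_r$ and $1\ll M\ll N^{p-2}$. For every $\varepsilon>0$, w.h.p., for all $k\le r$:
\begin{itemize}
\item[(a)] $|m_{kk}(t)|\le K\rho$ for all $t\le e^{(I_k-\varepsilon)L}$;
\item[(b)] $m_{kk}(t)^p\ge1-\varepsilon$ for all $t\in[e^{(I_k+\varepsilon)L},e^N]$;
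\item[(c)] $|m_{kj}(t)|\le\varepsilon$ for all $j\ne k$ and all $t\le e^N$.
\end{itemize}
\end{thm}

Thus all $r$ spikes are recovered, one at a time, in decreasing order of their SNRs. The threshold $\beta_0$ does not depend on the gaps between the SNRs. The exponents $I_k$ are those of the model with $h=0$, although the noise tensor contributes to the drift of $m_{ij}$ at leading order.

\begin{cor}[Sample complexity]\label{cor:main}
Let $\beta\le\beta_0$, $\lambda_1>\dots>\lambda_r$ and $\varepsilon\in(0,1)$. For $\alpha>0$ put $L_\alpha=(\beta^2\alpha)^{-1/(p-2)}$.
\begin{itemize}
\item[(a)] \textbf{Bounded time.} Let $\eta>0$. If $\alpha$ is a small enough constant and $M=\lceil\alpha N^{p-2}\rceil$, then
\[
\liminf_{N\to\infty}\PP\big(m_{kk}(t)^p\ge1-\varepsilon\text{ for all }k\le r\text{ and }e^{(I_r+1)L_\alpha}\le t\le e^N\big)\ge1-\eta.
\]
\item[(b)] \textbf{Polynomial time.} If $M=\lceil\alpha(N/\log N)^{p-2}\rceil$ for any fixed $\alpha>0$, then w.h.p.\ all spikes are exactly recovered, the $k$th one at time $N^{I_kL_\alpha+o(1)}$.
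\item[(c)] \textbf{Lower bound.} If $1\ll M\ll(N/\log N)^{p-2}$, then w.h.p.\ all correlations remain $o(1)$ up to any polynomial time.
\end{itemize}
\end{cor}

For even $p$ we obtain the same sample complexity at every temperature, and equal SNRs are allowed.

\begin{thm}[Recovery at every temperature for even $p$]\label{thm:even}
Let $p\ge4$ be even, $\beta\in(0,\infty)$ and $1\ll M\ll N^{p-2}$. There is $C=C(p,r,\lmin,\lmax,\beta)$ such that for every $\varepsilon>0$, w.h.p., some permutation $\varsigma$ satisfies
\[
|m_{\varsigma(j)j}(t)|\ge1-\varepsilon\qquad\text{for all }j\le r\text{ and }t\in[N^{p/2}e^{CL},e^N].
\]
In particular, for any $\alpha>0$, $\lceil\alpha(N/\log N)^{p-2}\rceil$ samples suffice to recover all spikes in polynomial time.
\end{thm}

\begin{rmk}
We prove nothing for odd $p$ and $\beta>\beta_0$. For even $p$ and $\beta>\beta_0$, we neither identify the permutation nor prove a lower bound. Our limits hold under the joint law of $(W,X_0,B)$, whereas those of \cite{BGP} are stated almost surely in $W$.
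\end{rmk}

\subsection{Related works}

For one spike, Ben Arous, Gheissari and Jagannath \cite{BGJ} proved recovery for $M=N^\alpha$ with $\alpha>p-2$. For $\alpha<p-2$ they found a free energy well at the equator, proved slow escape from Gibbs-type initial laws, and conjectured the same for the uniform law. Theorem~\ref{thm:main} confirms this at high temperature for all $p$ and $r$, and determines the escape time. The closest earlier lower bound is due to Khoury \cite[Theorem 1.1 and the discussion after it]{Kh}. For $p=3$, $r=1$, small $\beta$ and $1\ll M\ll N/\log N$, he proves confinement up to time $e^{cL}$ for some $c>0$. He compares the trajectory with one that sees no signal, and so do we.

For several spikes, gradient flow recovers a permutation of the spikes from $M\gg N^{p-1}$ samples, subject to sign conditions for odd $p$ \cite{BGPflow}. That permutation depends on the random initial point. Online SGD, which uses a fresh sample at each step, needs $N^{p-2}$ samples up to logarithmic factors \cite{BGPsgd}. For one spike, Wu and Zhou \cite{WZ} found that power iteration succeeds a polylogarithmic factor below $N^{p-2}$. If Langevin dynamics is modified by averaging and restarting, one spike can be recovered from order $N^{(p-2)/2}$ samples \cite{WDL,DS,Kh}. Our results concern the unmodified dynamics. For $p=2$ and $r=1$, the exponential rate of the mixing time is computed in \cite{GGY}.

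Several of our tools have earlier sources. Following iterates of the noise generator applied to a correlation is the idea behind the bounding flows method \cite{BGJflow,BGJ,BGP}. We close this hierarchy by means of a spectral measure, in the spirit of Mori's representation of correlation functions \cite{Mori}. The resulting exit problem is treated by the methods of Freidlin and Wentzell \cite{FW}. The Bakry--\'Emery criterion was applied to spherical spin glasses in \cite{GJ}. Theorem~\ref{thm:even} uses the bounded perturbation argument of Holley and Stroock \cite{HS}. It also uses a plane rotation attached to a largest entry, as does Jin's classification of the local maxima of the $\ell_4$ norm on the orthogonal group \cite{Jin}.

\subsection{Overview}

Section~\ref{sec:outline} explains the proofs informally. Section~\ref{sec:quant} states more precise results and derives the theorems from them. Section~\ref{sec:prelim} collects preliminary estimates. Sections~\ref{sec:high} and~\ref{sec:even} treat high temperature and even $p$, respectively. Appendix~\ref{app} bounds the mean of the pure noise dynamics.

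\section{Outline of proofs}\label{sec:outline}

\subsection{Exact recovery at high temperature}

Ignore for a moment the noise tensor and the orthogonality constraint. Then $z=m_{ij}/\rho$ approximately solves
\[
dz=(-z+p\lambda_i\lambda_jz^{p-1})\,dt+\sqrt{2/L}\,dB,
\]
and it leaves the well at the origin after time $e^{I(\lambda_i\lambda_j)L+o(L)}$. Among the pairs with $i,j\ge k$, the pair $(k,k)$ has the lowest barrier. Once $m_{kk}$ escapes, it quickly approaches one and suppresses the rest of its row and column. This last effect is the sequential elimination described in \cite{BGP}.

To control the neglected terms, we couple each column $x_j$ with a spherical pure noise dynamics $\bar x_j$. Given $W$, these processes are independent of each other and of the spikes. We show that $|x_j-\bar x_j|=O(\sqrt L)$ until column $j$ escapes, even while other columns move a macroscopic distance.

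This leaves an unknown drift of order $\beta$ in the equation for $z$, which is too large to compare nearby SNRs. We therefore follow all the observables $q(-\cL_j)\ip{v_i}{\cdot}$, where $\cL_j$ is the generator of $\bar x_j$ and $q$ is a polynomial. Their equations close, with coefficients given by one spectral measure. Discretizing that measure gives, up to an arbitrarily small error,
\[
du=-A\nabla U(u)\,dt+\sqrt{2A/L}\,dB,\qquad U(u)=\tfrac12|u|^2-\lambda_i\lambda_j(\xi\cdot u)^p,\qquad z=\xi\cdot u,\quad|\xi|=1.
\]
The noise tensor affects $A$ and $\xi$, but the barrier of $U$ is always $I(\lambda_i\lambda_j)$.

\subsection{Recovery at every temperature}

Let $p$ be even. We change $\beta H$ by a function of size $O(L)$ that fills the wells near $m_{ij}=0$. At each point where some spike is still missing, the new potential is concave along a suitable rotation. A one-dimensional inequality then bounds the Dirichlet eigenvalue of this region from below. Undoing the change costs a factor $e^{O(L)}$.

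\section{Main results in quantitative form}\label{sec:quant}

Set $\ell=I(\lmin^2)+1$ and $T=e^{\ell L}$, so that $T=e^{o(N)}$. Define
\[
\sigma_k=\inf\{t:|m_{kk}(t)|\ge K\rho\},\qquad\tau_k=\inf\{t:|m_{kk}(t)|\ge3/4\}.
\]

\begin{prop}[Sequential recovery]\label{prop:main}
Under the assumptions of Theorem~\ref{thm:main}, for every $\varepsilon>0$, w.h.p., for all $k$,
\[
e^{(I_k-\varepsilon)L}\le\sigma_k\le e^{(I_k+\varepsilon)L},\qquad\inf_{[\sigma_k+1,T]}m_{kk}^p\ge1-\varepsilon,\qquad\max_{j\ne k}\sup_{[0,T]}|m_{kj}|\le K\rho.
\]
\end{prop}

\begin{prop}[Hitting time for even $p$]\label{prop:even}
Under the assumptions of Theorem~\ref{thm:even} there are constants $K_1,C$ such that the following holds. Put $\varrho=K_1\Lambda^{-1/p}$. Let $\mathcal R$ be the set of $X$ for which every column of $m=(m_{ij})$ has an entry with $1-m_{ij}^2\le4\varrho^2$, and let $\mathcal T_{\mathcal R}$ be its hitting time. For large $N$, with probability at least $1-e^{-N}$ over $W$,
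\[
\PP(\mathcal T_{\mathcal R}>t\mid W)\le\exp\big(CN\Lambda-te^{-CL}\big)\qquad\text{for all }t>0.
\]
\end{prop}

\begin{lem}[Persistence]\label{lem:persist}
Let $\beta\in(0,\infty)$. Let $V^*$ be obtained from $V$ by permuting columns and, if $p$ is even, changing their signs. Put $\mathcal E(t)=|X_t-V^*|^2/(2N)$. There are $c,C>0$ such that w.h.p., for all $s\le t\le e^N$, the bound $\mathcal E(s)\le c$ implies $\mathcal E(t)\le\mathcal E(s)+C\Lambda^{-1/2}$.
\end{lem}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:main} and~\ref{thm:even} and Corollary~\ref{cor:main}}]
Theorem~\ref{thm:main} follows from Proposition~\ref{prop:main}, with a smaller $\varepsilon$, and Lemma~\ref{lem:persist} at $s=T$. The rows and columns of $m$ have norm at most one, so on $\mathcal R$ the large entries form a permutation. Since $N\Lambda=o(N^{p/2})$, Theorem~\ref{thm:even} follows from Proposition~\ref{prop:even} and Lemma~\ref{lem:persist}.

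In parts (b) and (c) of the corollary we have $L\sim L_\alpha\log N$ and $L\gg\log N$, respectively. If (a) failed along some $\alpha_n\to0$, we could choose $N_n\to\infty$ with $\alpha_nN_n^{p-2}\to\infty$ and success probability below $1-\eta$. This would contradict Theorem~\ref{thm:main}.
\end{proof}

\section{Preliminary results}\label{sec:prelim}

We use $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. Constants $c,C$ depend only on $p,r,\lmin,\lmax$ and $K$. They do not depend on $\beta$, except in Lemma~\ref{lem:persist} and Section~\ref{sec:even}. We decrease $\beta_0\le1$ finitely many times, and $N$ is always large in terms of all fixed parameters. We often use that $\Lambda^{-1}\le\rho$ and $\log\Lambda=O(\log N)$.

\subsection{Regularity of the noise and ladder relations}

Let $\mathcal K$ be the set of tensors with $|\ip W{u_1\otimes\dots\otimes u_p}|\le C_p\sqrt N$ for all unit vectors $u_i$. It is convex and rotation invariant. For large $C_p$, a union bound over a net gives $\PP(W\in\mathcal K)\ge1-e^{-N}$. From now on $W$ is conditioned to lie in $\mathcal K$. Then $\|\hat\nabla^nh\|\le CN^{1-n/2}$ on the ball of radius $2\sqrt N$. On that ball the polynomial field
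\[
b(x)=\hat\nabla h(x)-ph(x)x/N
\]
satisfies $|b|\le C\sqrt N$, $\|\hat\nabla b\|\le C$ and $\|\hat\nabla^2b\|\le C/\sqrt N$. It is the gradient of $h$ on the sphere $\Sp=\{|x|^2=N\}$. Let $\cL_j=\Delta-\beta\lambda_j\ip b{\nabla\cdot}$ on $\Sp$, with reversible law $\pi_j\propto e^{-\beta\lambda_jh}$.

\begin{defn}
A scalar, vector or matrix valued function on a product of copies of $\Sp$ is \emph{tame} if it is a polynomial whose degree and supremum norm are bounded uniformly in $N$ and $W\in\mathcal K$. Matrices carry the operator norm. The coefficients may depend on $W$.
\end{defn}

\begin{lem}[Ladder relations]\label{lem:ladder}
Let $\beta\le1$ and let $\Psi$ be a polynomial of degree at most $d$ on $\Sp$. Then $\cL_j\Psi$ has degree at most $d+p$, and
\[
\|\nabla\Psi\|_\infty\le dN^{-1/2}\|\Psi\|_\infty,\qquad\|\cL_j\Psi\|_\infty\le Cd^2\|\Psi\|_\infty .
\]
In particular, $\cL_j\Psi$ and $\sqrt N\nabla\Psi$ are tame if $\Psi$ is a tame scalar or vector.
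\end{lem}

\begin{proof}
Along a great circle with arclength $s$, $\Psi$ is a trigonometric polynomial of degree at most $d$ in $s/\sqrt N$. Bernstein's inequality bounds its $n$th derivative by $(d/\sqrt N)^n\|\Psi\|_\infty$. The Laplacian is a sum of $N-1$ such second derivatives and does not raise the degree. Finally, $b$ has degree $p+1$ and $|b|\le C\sqrt N$.
\end{proof}

\subsection{Martingale and comparison inequalities}

We say that a continuous vector martingale $\cM$ has \emph{rate} at most $\sigma^2$ if the trace of $d[\cM]/dt$ is at most $\sigma^2$. Then $\cosh(a|\cM_t-\cM_0|)e^{-a^2\sigma^2t/2}$ is a supermartingale for every $a$. Hence, in any dimension,
\begin{equation}\label{eq:mart}
\PP\Big(\sup_{t\le s}|\cM_t-\cM_0|\ge y\Big)\le2e^{-y^2/(2\sigma^2s)}.
\end{equation}
By union bounds, a martingale of rate $O(1/N)$ has w.h.p.\ the following oscillations:
\begin{equation}\label{eq:osc}
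\begin{aligned}
&O(\rho)&&\text{on all intervals of length $1$ in }[0,T],\\
&O\big(\rho\sqrt{(\log\Lambda)/\Lambda}\big)&&\text{on all intervals of length $1/\Lambda$ in }[0,T],\\
&O(\Lambda^{-1/2})&&\text{on all intervals of length $1/\Lambda$ in }[0,e^N],\\
&o(\rho)&&\text{on the unit interval following a given stopping time.}
\end{aligned}
\end{equation}
By Gaussian concentration, the third bound also holds for $B/\sqrt N$.

\begin{lem}[Comparison]\label{lem:comp}
Let finitely many continuous vector valued functions satisfy $dy_\alpha=(-k_\alpha y_\alpha+f_\alpha)dt+d\cM_\alpha$ on $[s,t]$, with scalar functions $k_\alpha\ge0$. Put $Y=\max_\alpha|y_\alpha|$.
\begin{itemize}
\item[(a)] We have $|y_\alpha(t)|\le|y_\alpha(s)|+\int_s^t|f_\alpha|+\osc_{[s,t]}\cM_\alpha$.
\item[(b)] Suppose that $\mu\le k_\alpha\le C_1\mu$ and $|f_\alpha|\le(k_\alpha-\mu)Y+F$ for a constant $\mu>0$ and a function $F\ge0$. Suppose also that each $\cM_\alpha$ oscillates by at most $\varpi$ on intervals of length $1/\mu$. Then
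\[
Y(t)\le e^{-\mu(t-s)}Y(s)+\int_s^te^{-\mu(t-t')}F(t')\,dt'+4C_1\varpi .
\]
\end{itemize}
\end{lem}

\begin{proof}
If $g$ is nondecreasing with values in $[0,1]$, integration by parts gives $|\int g\,d\cM|\le\osc\cM$. Part (a) follows by variation of constants. The same inequality shows that $O_\alpha(t)=\int_s^te^{-\mu(t-t')}d\cM_\alpha$ satisfies $|O_\alpha|\le2\varpi$. The function $\tilde y_\alpha=y_\alpha-O_\alpha$ is absolutely continuous, with derivative $-k_\alpha\tilde y_\alpha+f_\alpha-(k_\alpha-\mu)O_\alpha$. Hence $\tilde Y=\max|\tilde y_\alpha|$ satisfies $\tilde Y'\le-\mu\tilde Y+F+4(C_1-1)\mu\varpi$ almost everywhere. This gives (b).
\end{proof}

\subsection{The pure noise dynamics}\label{sec:ref}

In this subsection $\beta\le\beta_0$. By rotation invariance we may take $V$ uniform and independent of everything else. Write $e_i=v_i/\sqrt N$. Let $\bar X_0$ have independent uniform columns $\bar x_j(0)\in\Sp$, and realize the uniform initial point as $X_0=\bar X_0(\bar X_0^\top\bar X_0/N)^{-1/2}$. Then $|X_0-\bar X_0|$ is bounded in probability. With $B_j$ the $j$th column of $B$, let
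\begin{equation}\label{eq:ref}
d\bar x_j=\sqrt2\,(\mathrm{Id}-\bar x_j\bar x_j^\top/N)\,dB_j-(1-1/N)\bar x_j\,dt-\beta\lambda_jb(\bar x_j)\,dt.
\end{equation}
Given $W$, these processes are independent of each other and of $V$, and $\bar x_j$ has generator $\cL_j$.

The Ricci curvature of $\Sp$ is $1-2/N$, so $\mathrm{Ric}+\beta\lambda_j\nabla^2h\succeq1/2$ for small $\beta_0$. We use three standard consequences \cite[Chapters 3--5]{BGL}. First, $e^{t\cL_j}$ contracts Lipschitz constants by $e^{-t/2}$. Second, $-\cL_j$ has spectral gap at least $1/2$. Third, $1$-Lipschitz functions of $\bar x_j(t)$, centered given $W$, have sub-Gaussian norm at most $C$. The third follows from the logarithmic Sobolev inequalities for the transition kernels and the uniform law.

\begin{lem}[Small means]\label{lem:mean}
The random variables $|\E[\bar x_j(t)\mid W]|$ and $|\E[b(\bar x_j(t))\mid W]|$ have sub-Gaussian norm at most $C$, uniformly in $t$. So does $|\pi_j(x)|$.
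\end{lem}

The proof is in Appendix~\ref{app}. Below, $o(1)$ denotes a quantity that tends to zero in probability, uniformly on the stated time interval.

\begin{lem}[Projections]\label{lem:proj}\leavevmode
\begin{itemize}
\item[(a)] Let $w$ be one of $v_1,\dots,v_r,\bar x_1,\dots,\bar x_r$, and let $\Psi$ be a tame vector depending on the other $2r-1$ vectors. For $L'\in\{L,\sqrt L\}$, w.h.p.\ $|\ip w\Psi|\le C_\Psi\sqrt{L'}$ on $[0,e^{\ell L'}]$.
\item[(b)] If $\Psi$ is a tame vector on $\Sp$, then $|\ip{v_i}{\Psi(\bar x_j)}|\le\big(C\pi_j(|\Psi|^2)^{1/2}+o(1)\big)\sqrt L$ on $[L,T]$, with $C$ independent of $\Psi$.
\item[(c)] If $G$ is a tame matrix on $\Sp$, then $\ip{e_i}{G(\bar x_j)e_{i'}}=\delta_{ii'}\pi_j(\Tr G)/N+o(1)$ on $[L,T]$.
\end{itemize}
Parts (b) and (c), and part (a) with $w=v_i$, also hold given $W$, uniformly in $W\in\mathcal K$.
\end{lem}

\begin{proof}
(a) At a fixed time $\ip w\Psi$ has bounded sub-Gaussian norm. To see this, condition on $W$ and the other vectors. If $w=v_i$, then $w$ is uniform on a sphere of radius $\sqrt N$ and dimension $N-r$, and the norm is at most $C|\Psi|$. If $w=\bar x_j$, use concentration and Lemma~\ref{lem:mean}. The same reasoning applies to $\ip{b(\bar x_j)}\Psi$.

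The drift of $\ip w\Psi$ is $\sum_l\ip w{\cL_l\Psi}$, plus $-\ip{(1-1/N)\bar x_j+\beta\lambda_jb(\bar x_j)}\Psi$ if $w=\bar x_j$. By Lemma~\ref{lem:ladder}, this drift has bounded sub-Gaussian norm and the martingale part has bounded rate. So the oscillation on an interval of length $s\le1$ has sub-Gaussian norm at most $C_\Psi\sqrt s$. A union bound over unit intervals proves (a).

Next let $g$ be a tame scalar on $\Sp$. It is $O(N^{-1/2})$-Lipschitz. For $t\ge L$, the variable $g(\bar x_j(t))$ therefore has conditional mean $\pi_j(g)+O(e^{-L/2})$ and sub-Gaussian fluctuations of size $O(N^{-1/2})$. Its drift is bounded and its martingale part has rate $O(1/N)$. A union bound over a grid of mesh $1/N$ and \eqref{eq:osc} give
\begin{equation}\label{eq:scalar}
g(\bar x_j)=\pi_j(g)+o(1)\quad\text{on }[L,T].
\end{equation}

(b) Apply \eqref{eq:scalar} to $|\Psi|^2$ and condition on the path $\bar x_j$. For fixed $n$, a union bound proves the claim on a grid of mesh $1/n$. Between grid points the oscillation is w.h.p.\ at most $C_\Psi\sqrt{L/n}$. Let $n\to\infty$ after $N\to\infty$.

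(c) Given $V$, apply \eqref{eq:scalar} to $\ip{e_i}{Ge_{i'}}$. The variable $\ip{e_i}{\pi_j(G)e_{i'}}$ has mean $\delta_{ii'}\pi_j(\Tr G)/N$ and variance $O(1/N)$.
\end{proof}

Expand $\hat\nabla h(s\bar x_j+s'v_j)/\sqrt N$ in powers of $s$ and $s'$. The coefficients are tame. By part (a), w.h.p.\ on $[0,e^{\ell L'}]$,
\begin{equation}\label{eq:generic}
|\ip{v_i}{\bar x_j}|+|\ip{v_i}{b(\bar x_j)}|+|\ip w{\hat\nabla h(s\bar x_j+s'v_j)}|\le C\sqrt{NL'}
\end{equation}
for all $i,j$, all $w\in\{v_l,\bar x_l\}$ with $l\ne j$, and all $|s|,|s'|\le1$. For $L'=L$ the right side is $CN\rho$.

By Markov's inequality there are sets $\mathcal W_N\subset\mathcal K$, of probability $1-o(1)$, on which $|\pi_j(x)|\le N^{1/4}$ and \eqref{eq:generic} has conditional probability $1-o(1)$, uniformly. It suffices to prove Proposition~\ref{prop:main} given $W=W_N$, for an arbitrary sequence $W_N\in\mathcal W_N$. In Section~\ref{sec:high} such a sequence is fixed.

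\subsection{Evolution equations}

Define
\[
\Gamma_{ij}=p\Lambda\lambda_i\lambda_jm_{ij}^{p-1},\qquad
Q_{lj}=\mathbf 1_{l\ne j}\frac{\lambda_j\ip{x_l}{\hat\nabla h(x_j)}+\lambda_l\ip{x_j}{\hat\nabla h(x_l)}}{2N},\qquad
g_{ij}=\frac{\lambda_j\ip{v_i}{b(x_j)}}N .
\]
Set $R=\sym(m^\top\Gamma)-\beta Q$, and abbreviate $a_j=m_{jj}$ and $\gamma_j=\Gamma_{jj}$. Taking columns in \eqref{eq:sde} gives
\begin{align}
dx_j&=\Big(-c_Nx_j-\beta\lambda_jb(x_j)+\sum_i\Gamma_{ij}v_i-\sum_lR_{lj}x_l\Big)dt+\sqrt2\,(\mathsf P_XdB)_j,\label{eq:x}\\
dm_{ij}&=\Big(-c_Nm_{ij}-\beta g_{ij}+\Gamma_{ij}-\sum_lm_{il}R_{lj}\Big)dt+d\cM_{ij},\label{eq:m}
\end{align}
where $\cM_{ij}$ has rate at most $2/N$. The difference $(\mathsf P_XdB)_j-dB_j$ has rate at most $r^2$. The covariance of $(\mathsf P_XdB)_j$ per unit time is
\begin{equation}\label{eq:cov}
\mathrm{Id}-\frac{x_jx_j^\top}N-\sum_{l\ne j}\frac{x_lx_l^\top}{2N}.
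\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:persist}}]
Relabel the spikes so that $V^*=V$. This only permutes the positive weights in $\Gamma$. Then $\mathcal E=\sum_j(1-a_j)$. For $l\ne j$ we have $m_{jl}=O(\mathcal E^{1/2})$ and $R_{lj}=O(\Lambda\mathcal E^{1/2}+1)$, while
\[
m_{jl}+m_{lj}=-\ip{x_j-v_j}{x_l-v_l}/N=O(\mathcal E).
\]
Since $R$ is symmetric, the drift of $\mathcal E$ is $-\sum_j\gamma_j(1-a_j^2)+O(\Lambda\mathcal E^{3/2}+1)$. While $\mathcal E\le2c$, this equals $-k\mathcal E+O(1)$ with $k\asymp\Lambda$. Apply Lemma~\ref{lem:comp}(b) and the third line of \eqref{eq:osc}.
\end{proof}

\section{Proofs at high temperature}\label{sec:high}

\subsection{Recovery of all spikes}

Let $K_0=z_*(\lmin^2)+1$. The constant $K\ge K_0+3$ is fixed in Subsection~\ref{sec:transit}. Let $\theta$ be the minimum of $T$ and the first time $t$ at which one of the following occurs:
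\begin{itemize}
\item[(B1)] $|m_{ij}(t)|\ge K\rho$ for some $i\ne j$;
\item[(B2)] $p$ is odd and $a_k(t)\le-K\rho$ for some $k$;
\item[(B3)] $t=\sigma_k+1/2\le\tau_k$ for some $k$;
\item[(B4)] $t=\sigma_k<\sigma_{k-1}+1$ for some $k\ge2$.
\end{itemize}
Call column $k$ \emph{free} for $t\le\sigma_k$, \emph{in transit} for $\sigma_k<t<\tau_k$, and \emph{locked} for $t\ge\tau_k$. Before $\theta$ the columns lock in the order $1,2,\dots$, and consecutive transits are separated by time at least $1/2$. Proposition~\ref{prop:main} rests on two lemmas.

\begin{lem}[Transits]\label{lem:transit}
One can choose $K$ and then $\beta_0$ so that the following hold w.h.p.
\begin{itemize}
\item[(a)] Neither \textup{(B2)} nor \textup{(B3)} occurs at time $\theta$.
\item[(b)] If $|m_{kj}|\vee|m_{jk}|\le K_0\rho$ on $[0,\sigma_k\wedge\theta]$ for all $k<j$, then \textup{(B1)} does not occur at time $\theta$.
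\item[(c)] For each $k$, $a_k^2=1-o(1)$ on $[\sigma_k+1,\theta]$.
\end{itemize}
\end{lem}

\begin{lem}[Escape times]\label{lem:escape}
Let $\theta_{ij}=\theta\wedge\sigma_i\wedge\sigma_j$ and $I_{ij}=I(\lambda_i\lambda_j)$. For all $i,j$ and $\varepsilon>0$, w.h.p.,
\[
\theta_{ij}\le e^{(I_{ij}+\varepsilon)L}\qquad\text{and}\qquad|m_{ij}|\le K_0\rho\quad\text{on }[0,\theta_{ij}\wedge e^{(I_{ij}-\varepsilon)L}].
\]
\end{lem}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
The SNRs are distinct, so we may take $\varepsilon<1$ with $I_k+3\varepsilon<I_{kj}$ for all $k<j$. By (B4), $\theta_{kj}=\theta_{jk}=\sigma_k\wedge\theta$ for $k\le j$. Lemma~\ref{lem:escape} for $(k,k)$ gives $\sigma_k\wedge\theta\le e^{(I_k+\varepsilon)L}$. The same lemma for $(k,j)$ and $(j,k)$ then verifies the hypothesis of Lemma~\ref{lem:transit}(b). So none of (B1)--(B3) occurs.

If $\sigma_k\le\theta$, then $\sigma_k>e^{(I_k-\varepsilon)L}$, because $K>K_0$. For $k\ge2$ it follows that $\sigma_{k-1}\wedge\theta\le e^{(I_{k-1}+\varepsilon)L}<\sigma_k-1$. This excludes (B4). Hence $\theta=T$, and the bounds on $\sigma_k$ and $m_{kj}$ follow. The bound on $a_k^p$ follows from Lemma~\ref{lem:transit}(c) and the absence of (B2).
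\end{proof}

\subsection{Locked columns and the constraint force}

Until the end of Subsection~\ref{sec:eff} we work on $[0,\theta]$. We assume \eqref{eq:generic}, the bounds $|m_{ij}(0)|\le\rho$ and $|X_0-\bar X_0|\le\sqrt L$, and \eqref{eq:osc} for the finitely many martingales that appear. All of these hold w.h.p.

Let $P$ be the projection onto the orthogonal complement of the spikes, and put
\[
\zeta_j=|Px_j|/\sqrt N,\qquad D_j=|P(x_j-\bar x_j)|/\sqrt N,\qquad E_j=\zeta_j\wedge D_j .
\]
The column $x_j$ is within $C(\rho+D_j)\sqrt N$ of $\bar x_j+a_jv_j$, and within $C(\rho+\zeta_j)\sqrt N$ of $a_jv_j$. Thus \eqref{eq:generic} gives, for $l\ne j$,
\[
|Q_{lj}|+|g_{lj}|\le C(\rho+E_l+E_j),\qquad|g_{jj}|\le C(\rho+|a_j|+D_j).
\]
Off the diagonal, $m_{ij}$ and $\Gamma_{ij}$ are $O(\rho)$. So are $a_j$ and $\gamma_j$ when $j$ is free. Hence $R_{jj}=a_j\gamma_j+O(\rho^2)$ and, for $l\ne j$,
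\begin{equation}\label{eq:R}
R_{lj}=\tfrac12(m_{lj}\gamma_l+m_{jl}\gamma_j)+\tfrac12(a_l\Gamma_{lj}+a_j\Gamma_{jl})+O\big(\beta(\rho+E_l+E_j)\big).
\end{equation}
Put $\Theta_{ij}=\frac12\sum_{l\ne i,j}m_{il}(m_{lj}\gamma_l+m_{jl}\gamma_j)$ and $k_{ij}=c_N+a_j\gamma_j+\frac12a_i\gamma_i$. By (B2), $a_j\gamma_j\ge-C\rho^2$, so $k_{ij}>0$. Substituting in \eqref{eq:m}, the drifts of $m_{ij}$ for $i\neq j$ and of $a_j$ are, respectively,
\begin{gather}
-k_{ij}m_{ij}-\tfrac12a_i\gamma_jm_{ji}+(1-\tfrac12a_i^2)\Gamma_{ij}-\tfrac12a_ia_j\Gamma_{ji}-\Theta_{ij}+O\big(\beta(\rho+E_i+E_j)\big),\label{eq:off}\\
-c_Na_j+\gamma_j(1-a_j^2)-\Theta_{jj}+O\big(\beta(\rho+|a_j|+D_j)\big).\label{eq:diag}
\end{gather}

\begin{lem}[Locked columns]\label{lem:locked}
For suitable $c,C$, define $\psi(t)=e^{-c\Lambda(t-\tau_k)}$ on $[\tau_k,\tau_{k+1})$, with $\tau_{r+1}=\infty$, and
\[
\delta_N=C\big(\beta/\Lambda+\rho\sqrt{(\log\Lambda)/\Lambda}\big).
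\]
Let $Y_k=\max\{|m_{ij}|:i\ne j,\ i\wedge j\le k\}$. On $[\tau_k,\tau_{k+1})\cap[0,\theta]$, for all $l\le k$ and $j\ne l$,
\[
|a_l|\ge\tfrac23,\quad Y_k\le Y_k(\tau_k)\psi+\delta_N,\quad|R_{jl}|\le C\Lambda(\rho\psi+\delta_N),\quad\zeta_l\le(\zeta_l(\tau_k)+C\rho)\psi+C\Lambda^{-1/2}.
\]
\end{lem}

\begin{proof}
We use induction on $k$. At time $\tau_k$ we have $\zeta_k^2\le7/16$, and $\zeta_l=o(1)$ for $l<k$. Work until some $|a_l|$ with $l\le k$ falls to $2/3$.

For each pair in the definition of $Y_k$, we claim that $k_{ij}-\frac12|a_i\gamma_j|\ge c'\Lambda$. If $j\le k$, the left side is at least $|\gamma_j|/6$. If $i\le k<j$ and $|a_j|\ge1/2$, it is at least $\frac12a_i\gamma_i$. If $i\le k<j$ and $|a_j|<1/2$, then $|\gamma_j|\le\frac9{16}|\gamma_i|$ because $\lambda_j\le\lambda_i$, so it is at least $\frac7{32}a_i\gamma_i$. This proves the claim.

For these pairs $|\Theta_{ij}|\le C\Lambda\rho Y_k$, and the remaining terms of \eqref{eq:off} are $O(\beta)$. Lemma~\ref{lem:comp}(b) with $\mu=2c\Lambda$ gives the bound on $Y_k$. Then \eqref{eq:R} gives the bound on $R_{jl}$.

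By \eqref{eq:x}, the vector $Px_l/\sqrt N$ has damping $c_N+R_{ll}\asymp\Lambda$ and forcing $O(\Lambda(\rho\psi+\delta_N))$. Its martingale part oscillates by $O(\Lambda^{-1/2})$ on intervals of length $1/\Lambda$. Lemma~\ref{lem:comp}(b) gives the bound on $\zeta_l$. Finally, $1-a_l^2=\zeta_l^2+O(\rho^2)\le7/16+o(1)<5/9$, so $|a_l|$ never falls to $2/3$.
\end{proof}

This also proves Lemma~\ref{lem:transit}(c). Set $\psi=0$ before $\tau_1$, and note that
\[
\int_0^\theta\psi\le C/\Lambda,\qquad\delta_N+\Lambda\delta_N^2\le C\beta\rho,\qquad\delta_N=o(\Lambda^{-1/2}).
\]
Let $Z_l=\psi+\Lambda^{-1/2}$ if $l$ is locked and $Z_l=1$ otherwise, so that $\zeta_l\le CZ_l$. Let $D_*$ and $\gamma_*$ be the sums of $D_l$ and of $|\gamma_l|$ over the unlocked columns. Lemma~\ref{lem:locked} implies
\begin{equation}\label{eq:Theta}
|\Theta_{ij}|\le C(\beta\rho+\rho^2\gamma_*+\rho^2\Lambda\psi)\qquad\text{whenever $j$ is unlocked.}
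\end{equation}

\begin{lem}[Constraint force]\label{lem:force}
If $j$ is unlocked on $[s,t)\subset[0,\theta]$ and $t-s\le1$, then
\[
\int_s^t\sum_{l\ne j}Z_l|R_{lj}|\le C\rho+C\int_s^t(\rho\gamma_*+\beta D_*).
\]
\end{lem}

\begin{proof}
After splitting the interval, we may assume that no column locks inside it. By \eqref{eq:R},
\[
|R_{lj}|\le|m_{lj}\gamma_l|+C(\rho+\rho\gamma_*+\beta D_*+\beta E_l).
\]
This settles the unlocked $l$. For locked $l$, both $Z_lE_l\le C(\psi+\Lambda^{-1})$ and $\psi|m_{lj}\gamma_l|\le C\rho\Lambda\psi$ have integral $O(\rho)$. It remains to bound $\sqrt\Lambda\int|m_{lj}|$.

By \eqref{eq:off} and \eqref{eq:Theta}, the drift of $m_{lj}$ is $-k_{lj}m_{lj}+f$, where $k_{lj}\ge c\Lambda$ and
\[
\int_s^t|f|\le C(\rho+\Lambda^{-1/2})+C\int_s^t(\rho\gamma_*+D_*).
\]
Apply It\^o's formula to $\varphi(m_{lj})$, where $\varphi(y)=(y^2+y_0^2)^{1/2}$ and $y_0=\rho/\sqrt\Lambda$. We have $|\varphi'|\le1$, $y\varphi'(y)\ge(|y|-y_0)_+$ and $\varphi''\le1/y_0$. With \eqref{eq:osc} this gives
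\[
c\Lambda\int_s^t|m_{lj}|\le c\Lambda y_0+C\rho+\frac1{Ny_0}+\int_s^t|f| .
\]
Divide by $\sqrt\Lambda$, and use $1/(N\rho)\le\rho$, $\Lambda^{-1}\le\rho$ and $\Lambda^{-1/2}\le\beta$.
\end{proof}

\subsection{From escape to recovery}\label{sec:transit}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:transit}}]
\textbf{Step 1: Distance to the pure noise dynamics.} Subtract \eqref{eq:ref} from \eqref{eq:x} and apply $P/\sqrt N$. The term $\sum_i\Gamma_{ij}v_i$ disappears, and the martingale part has rate $O(1/N)$. Since $b$ is Lipschitz, Lemmas~\ref{lem:comp}(b) and~\ref{lem:force} give, for $j$ unlocked at time $t$,
\begin{equation}\label{eq:D}
D_j(t)\le C\Big(\rho+J(t)+\int_0^te^{-\frac{t-s}2}\big(|a_j|+|a_j\gamma_j|\big)ds\Big),\qquad J(t)=\int_0^te^{-\frac{t-s}2}(\beta D_*+\rho\gamma_*)\,ds.
\end{equation}
When no column is in transit, $D_*\le C(\rho+J)$. Then $J'\le-J/4+C\rho$ for small $\beta_0$, so a bound $J=O(\rho)$ is preserved. Step 2 shows that each of the at most $r$ transits preserves it too.

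\textbf{Step 2: Growth of $a_k$.} Suppose $\sigma_k<\theta$ and $J(\sigma_k)\le C\rho$. We may assume $a_k(\sigma_k)>0$, changing the sign of $v_k$ if $p$ is even. In Steps 2 and 3, time integrals run from $\sigma_k$ to $t$. Let $S(t)=K\rho+\int\gamma_k$. Work until $\tau_k\wedge\theta$, or until $a_k/S$ leaves $(1/4,2)$ if that comes first. Then $S\le3$, and
\begin{equation}\label{eq:S}
S'\ge c_0S(S/\rho)^{p-2}\ge c_0S^2/\rho,\qquad c_0=p\lmin^24^{1-p}.
\end{equation}
Changing variables from $t$ to $S$ gives
\[
t-\sigma_k\le\frac1{c_0K},\qquad\int S\le\frac\rho{c_0}\log\frac S{K\rho}\le\frac S{c_0K},\qquad\int a_k\gamma_k\le S^2 .
\]
We require $(1+2/c_0)/K\le1/16$, so that $t-\sigma_k<1/2$. The other unlocked columns are free. Hence \eqref{eq:D}, Gr\"onwall's inequality and the same change of variables give
\begin{equation}\label{eq:Dtransit}
D_*\le C\Big(\rho+\rho\log\frac S{K\rho}+S^2\Big)\le CS,\qquad\int(D_*+\rho\gamma_*)\le C\rho .
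\end{equation}
In particular $J$ stays $O(\rho)$. By \eqref{eq:Theta}, $\int|\Theta_{ij}|\le C\beta\rho$ for unlocked $j$. Now integrate \eqref{eq:diag} and use the last line of \eqref{eq:osc}. For small $\beta_0$,
\[
\Big|a_k-K\rho-\int\gamma_k(1-a_k^2)\Big|\le\Big(\frac2{c_0K}+\frac1K+C\beta\Big)S\le\frac S8 .
\]
Since $1-a_k^2\ge7/16$, we get $a_k/S\in[5/16,9/8]$. So all these bounds hold up to $\tau_k\wedge\theta$, and (B3) does not occur.

\textbf{Step 3: Row and column $k$.} Let $j>k$, and let $y$ be $m_{kj}$ or $m_{jk}$, with $|y(\sigma_k)|\le K_0\rho$. During the transit, \eqref{eq:off} shows that $y$ has positive damping. As long as $|y|\le(K_0+1)\rho$, its forcing is at most
\[
p\lmax^2(K_0+1)^{p-1}\rho+C\beta(\rho+D_*)+C\rho^2(\gamma_*+\Lambda\psi).
\]
We require $p\lmax^2(K_0+1)^{p-1}/(c_0K)\le1/2$. Lemma~\ref{lem:comp}(a) and \eqref{eq:Dtransit} give $|y|\le(K_0+\frac12+C\beta)\rho<(K_0+1)\rho$ throughout the transit. The off-diagonal entries with an index below $k$ are at most $\rho$ at time $\tau_k$, by Lemma~\ref{lem:locked}. Hence $Y_k(\tau_k)\le(K_0+1)\rho$, and the same lemma gives $Y_k\le(K_0+2)\rho<K\rho$ until $\tau_{k+1}\wedge\theta$. This proves (b).

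\textbf{Step 4: Negative correlations.} Let $p$ be odd, so that $\gamma_j\ge0$. While $j$ is free, the last two terms of \eqref{eq:diag} have integral $O(\beta\rho)$ over unit intervals. Variation of constants gives $a_j\ge-(C_1+C\beta)\rho$. Here $C_1$ accounts for $a_j(0)$ and $\cM_{jj}$, and it depends only on $\ell$. We require $K\ge C_1+1$, so that $a_j>-K\rho$ while $j$ is free. After $\sigma_j$, Step 2 and Lemma~\ref{lem:locked} keep $a_j$ positive. So (B2) does not occur.

The requirements on $K$ involve only $p,\lmin,\lmax$. We fix $K$ accordingly and then choose $\beta_0$.
\end{proof}

The proof also shows that, while $j$ is unlocked and for $t-s\le1$,
\begin{equation}\label{eq:apriori}
D_j\le C(\rho+|a_j|),\qquad\int_s^t\sum_{l\ne j}Z_l|R_{lj}|\le C\rho .
\end{equation}
Moreover, by \eqref{eq:S}, the part of a transit after $|a_j|$ first reaches $\sqrt\rho$ lasts $O(\sqrt\rho)$.

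\subsection{Effective dynamics}\label{sec:eff}

Fix $i,j$, and write $\kappa=\lambda_i\lambda_j$, $z=m_{ij}/\rho$ and $f(z)=p\kappa z^{p-1}$. Then $\Gamma_{ij}=\rho f(z)$. Let $\nu_N$ be the spectral measure of the coordinate functions, defined by
\[
\int q\,d\nu_N=N^{-1}\pi_j\big(\ip x{q(-\cL_j)x}\big).
\]
It is a probability measure on $\{0\}\cup[1/2,\infty)$, and $\nu_N(\{0\})=|\pi_j(x)|^2/N\to0$. By Lemma~\ref{lem:ladder},
\[
\int\omega^{2n}d\nu_N\le N^{-1}\|\cL_j^nx\|_\infty^2\le C^n(n!)^4\le C^n(4n)! .
\]
Thus $\int e^{c\sqrt\omega}d\nu_N\le C$. To prove Lemma~\ref{lem:escape} we may pass to subsequences. So assume that $\nu_N$ converges, with all its moments, to a probability measure $\nu$ on $[1/2,\infty)$.

Polynomials are dense in $L^2((1+\omega)^3\nu)$. Indeed, they are dense in $L^2$ of any measure on $\R$ with a two-sided exponential moment. Apply this to the symmetrized image under $\omega\mapsto\pm\sqrt\omega$ and take even parts. We write
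\[
(q,q')=\int\omega\,q(\omega)q'(\omega)\,d\nu,\qquad\|q\|_\nu^2=(q,q).
\]

\begin{lem}[Closed equations]\label{lem:closed}
W.h.p.\ $\theta_{ij}>L$, and $z=o(1)$ on $[0,L]$. There are semimartingales $u_q$, depending linearly on the polynomial $q$, such that on $[L,\theta_{ij}]$
\begin{gather*}
du_q=\big(-u_{\omega q}+(q,1)f(z)+\epsilon_q\big)dt+d\cM_q,\qquad d[\cM_q,\cM_{q'}]=\tfrac2L\big((q,q')+o(1)\big)dt,\\
|u_q|\le C\|q\|_\nu+o(1),\qquad u_1=z+o(1),\qquad u_q(L)=o(1).
\end{gather*}
Here $C$ does not depend on $q$, and the integrals of $|\epsilon_q|$ over intervals of length at most one are $o(1)$.
\end{lem}

\begin{proof}
\textbf{Step 1: The interval $[0,L]$.} Put $\rho'=\rho L^{-1/4}$, so that $N\rho'^2=\sqrt L$. Let $Y=\max_{k,l}|m_{kl}|+\max_lD_l$. On $[0,L]$, \eqref{eq:generic} with $L'=\sqrt L$ gives $|g|+|Q|\le C(\rho'+Y)$. W.h.p.\ $Y(0)\le\rho'$, and by \eqref{eq:mart} the martingale parts oscillate by $O(\rho')$ on unit intervals. While $Y\le\rho L^{-1/8}$ we have $|\Gamma|=o(Y)$. Lemma~\ref{lem:comp}(b) then gives $\sup Y\le C\rho'+(C\beta+o(1))\sup Y$. For small $\beta_0$ we conclude that $Y\le C\rho'=o(\rho)$ on all of $[0,L]$.

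\textbf{Step 2: The observables.} In the rest of the proof, $O(\cdot)$ may depend on $q$, but $C$ may not. Put
\[
\Psi_q=q(-\cL_j)\frac x{\sqrt N},\qquad G_q=\sqrt N\nabla\Psi_q,\qquad\phi_q=\ip{v_i}{\Psi_q}.
\]
Then $\Psi_q$ and $G_q$ are tame, $\nabla\phi_q=G_q^\top e_i$, and $\cL_j\phi_q=-\phi_{\omega q}$. The matrix $G_1$ is the tangent projection. By reversibility, $\pi_j(|\Psi_q|^2)=\int q^2d\nu_N$ and $\pi_j(\Tr G_qG_{q'}^\top)/N=\int\omega qq'd\nu_N$. Let $w_q=\nabla\phi_q(\bar x_j)$. Lemma~\ref{lem:proj} gives, on $[L,T]$ and for $i'\ne i$,
\begin{equation}\label{eq:wq}
\begin{gathered}
|\phi_q(\bar x_j)|\le(C\|q\|_\nu+o(1))\sqrt L,\qquad\ip{w_q}{w_{q'}}=(q,q')+o(1),\qquad\ip{w_q}{e_i}=(q,1)+o(1),\\
\ip{w_q}{e_{i'}}=o(1),\qquad\ip{w_q}{\hat\nabla b(\bar x_j)e_{i'}}=o(1).
\end{gathered}
\end{equation}

Extend $\phi_q$ from $\Sp$ by homogeneity of degree zero. Its Hessian is $O(N^{-1/2})$ for $|x|\ge\sqrt N/2$. Define
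\[
\Pi=P+e_ie_i^\top,\qquad\hat x=\Pi x_j,\qquad u_q=\phi_q(\hat x)/\sqrt L,\qquad\hat w_q=\hat\nabla\phi_q(\hat x).
\]
On $[0,\theta_{ij}]$ we have $|\hat x|^2=N(1+O(\rho^2))$, and $|\hat x-\bar x_j|\le C\sqrt L$ by \eqref{eq:apriori}. Hence $\hat w_q=w_q+O(\rho)$. The bound on $|u_q|$ follows from \eqref{eq:wq} and Taylor's formula. Also $u_1=z\sqrt N/|\hat x|=z+o(1)$. At time $L$, $\phi_q(\bar x_j)$ is bounded in probability and $|\hat x-\bar x_j|=o(\sqrt L)$ by Step 1. So $u_q(L)=o(1)$.

\textbf{Step 3: The direction of the constraint force.} For $l\ne j$ let $\chi=\ip{w_q}{Px_l}/\sqrt N$. We claim that $\chi=o(Z_l)$ on $[0,\theta]$. Lemma~\ref{lem:proj}(a), with $w=v_i$ and $\Psi=G_q(\bar x_j)\bar x_l/\sqrt N$, gives $\ip{w_q}{\bar x_l}=O(\sqrt L)$. Thus $\chi=O(\rho+D_l)$. By \eqref{eq:apriori}, this is $o(1)$ until $|a_l|$ reaches $\sqrt\rho$.

By Lemma~\ref{lem:ladder}, $w_q$ has bounded drift and a diffusion coefficient of operator norm $O(N^{-1/2})$. It\^o's product rule and \eqref{eq:x} give
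\[
d\chi=\Big(-(c_N+R_{ll})\chi+O\Big(1+\sum_{l'\ne l}\zeta_{l'}|R_{l'l}|\Big)\Big)dt+d\cM,
\]
where $\cM$ has rate $O(1/N)$. The rest of the transit of $l$ lasts $O(\sqrt\rho)$. By Lemma~\ref{lem:comp}(a) and \eqref{eq:apriori}, $\chi$ stays $o(1)$ up to $\tau_l$. On $[\tau_k,\tau_{k+1})$ with $k\ge l$, Lemmas~\ref{lem:comp}(b) and~\ref{lem:locked} give
\[
|\chi|\le\big(|\chi(\tau_k)|+O(\rho)\big)\psi+O(\Lambda^{-1}+\delta_N).
\]
The claim follows by induction on $k$.

On $[0,\theta_{ij}]$ column $i$ is free, so Lemma~\ref{lem:locked} gives $m_{il}=o(Z_l)$ for every $l$. Since $\Pi x_l=Px_l+m_{il}v_i$, we obtain
\begin{equation}\label{eq:orth}
\ip{\hat w_q}{\Pi x_l}/\sqrt N=\chi+O(\rho\zeta_l+|m_{il}|)=o(Z_l),\qquad l\ne j .
\end{equation}

\textbf{Step 4: It\^o's formula.} We compute the drift of $\phi_q(\hat x)$ from \eqref{eq:x}. Write $x^\circ=\sqrt N\hat x/|\hat x|$, and note that $\rho^2\sqrt N=o(\sqrt L)$.
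\begin{itemize}
\item[(i)] The terms $-c_Nx_j$ and $-R_{jj}x_j$ contribute nothing, since $\ip{\hat w_q}{\hat x}=0$.
\item[(ii)] By \eqref{eq:cov}, the covariance of $\hat x/\sqrt2$ differs from the identity by a matrix of bounded rank and norm. So the second order term is $\Tr\hat\nabla^2\phi_q(\hat x)+O(N^{-1/2})=\Delta\phi_q(x^\circ)+o(\sqrt L)$.
\item[(iii)] The noise tensor contributes $-\beta\lambda_j\ip{\hat w_q}{\Pi b(x_j)}$. We have $\ip{e_{i'}}{b(x_j)}=O(\sqrt L)$ and $\ip{\hat w_q}{e_{i'}}=o(1)$ for $i'\ne i$, so removing $\Pi$ costs $o(\sqrt L)$. Next, $x_j-\hat x$ is a combination of the $e_{i'}$, $i'\neq i$, with coefficients $O(\sqrt L)$. By the last relation in \eqref{eq:wq} and the bound on $\hat\nabla^2b$, replacing $b(x_j)$ by $b(\hat x)$ also costs $o(\sqrt L)$. So this term is $-\beta\lambda_j\ip{\nabla\phi_q}b(x^\circ)+o(\sqrt L)$.
\item[(iv)] The signal contributes $\Gamma_{ij}\ip{\hat w_q}{v_i}=\sqrt L\big((q,1)f(z)+o(1)\big)$.
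\item[(v)] The other columns contribute $-\sum_{l\ne j}R_{lj}\ip{\hat w_q}{\Pi x_l}$. By \eqref{eq:orth} and \eqref{eq:apriori}, its absolute value has integral $o(\sqrt L)$ over unit intervals.
\end{itemize}
Terms (ii) and (iii) add up to $\cL_j\phi_q(x^\circ)+o(\sqrt L)=\sqrt L(-u_{\omega q}+o(1))$. This gives the drift. The bracket follows from \eqref{eq:cov}, \eqref{eq:wq} and \eqref{eq:orth}.
\end{proof}

\subsection{Escape from the well}

We need a form of the Freidlin--Wentzell exit time estimate that tolerates small adapted errors. The tolerance must not depend on the dimension.

\begin{lem}[Arrhenius law with errors]\label{lem:FW}
Fix $\kappa,\varepsilon,C_1>0$ and $K'>z_*(\kappa)$. There is $\eta_0>0$ with the following property. Fix any $n$, any diagonal $n\times n$ matrix $A\succeq1/2$, and any unit vector $\xi$ with $|A\xi|\le C_1$. Put $U(u)=|u|^2/2-\kappa(\xi\cdot u)^p$. Let $u$ be a continuous semimartingale with $|u(0)|\le\eta_0$. Suppose that, until the first time $\mathcal T$ at which $|\xi\cdot u|=K'$,
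\begin{equation}\label{eq:model}
du=(-A\nabla U(u)+\epsilon_t)\,dt+d\cM,\qquad d[\cM]=\tfrac2L\Sigma_t\,dt,\qquad|\epsilon_t|\vee\|\Sigma_t-A\|\le\eta_0 .
\end{equation}
Then, with probability tending to one as $L\to\infty$, we have $|\xi\cdot u|<z_*(\kappa)$ up to time $e^{(I(\kappa)-\varepsilon)L}$, and $\mathcal T\le e^{(I(\kappa)+\varepsilon)L}$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:escape}}]
Let $\eta>0$ be small, and choose $\Omega$ with $\int_{\omega>\Omega}\omega\,d\nu\le\eta^2$. Partition $[1/2,\Omega]$ into intervals of length at most $\eta/\sqrt\Omega$. Let $J_1,\dots,J_n$ be those of positive mass, and let $\omega_\alpha$ be the mean of $\nu$ conditioned on $J_\alpha$. Let $A=\mathrm{diag}(\omega_\alpha)$, and let $\xi$ be the unit vector proportional to $(\nu(J_\alpha)^{1/2})_\alpha$. Since $\sum_\alpha\nu(J_\alpha)\ge1-2\eta^2$, Jensen's inequality gives $|A\xi|^2\le2\int\omega^2d\nu\le C$.

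The functions $q_\alpha=\nu(J_\alpha)^{-1/2}\mathbf 1_{J_\alpha}$ satisfy
\begin{equation}\label{eq:approx}
\begin{aligned}
\big\|((q_\alpha,q_{\alpha'}))_{\alpha,\alpha'}-A\big\|&<C\eta,&\qquad\big|((q_\alpha,1))_\alpha-A\xi\big|&<C\eta,\\
\sup_{|y|=1}\Big\|\sum_\alpha y_\alpha(\omega-\omega_\alpha)q_\alpha\Big\|_\nu&<C\eta,&\Big\|1-\sum_\alpha\xi_\alpha q_\alpha\Big\|_\nu&<C\eta .
\end{aligned}
\end{equation}
By density we can replace them with polynomials that still satisfy \eqref{eq:approx}. Apply Lemma~\ref{lem:closed} and put $u=(u_{q_\alpha})_\alpha$. By linearity, $|z-\xi\cdot u|\le C\eta$. Using the bound on $|u_q|$ for $y$ in a finite $1/2$-net of the unit sphere, we also get $|(u_{\omega q_\alpha})_\alpha-Au|\le C\eta$.

Now subtract $\int_L^te^{-A(t-s)}(\epsilon_{q_\alpha}(s))_\alpha\,ds$ from $u$. This changes $u$ by $o(1)$ and removes the terms $\epsilon_{q_\alpha}$. Since $\nabla U(u)=u-\xi f(\xi\cdot u)$, w.h.p.\ \eqref{eq:model} holds on $[L,\theta_{ij}]$ with $C\eta$ in place of $\eta_0$. The constant $C$ does not depend on $\eta$ or $n$.

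Take $\eta_0\le1/2$ from Lemma~\ref{lem:FW}, with $K'=K+1$ and $\varepsilon/2$. Choose $\eta$ with $C\eta<\eta_0$. Stop $u$ at $\theta_{ij}$, or at the first failure of one of the bounds above if that is earlier. After this stopping time, continue $u$ by solving \eqref{eq:model} with $\epsilon=0$, $\Sigma=A$ and an independent Brownian motion. Lemma~\ref{lem:FW} applies to the resulting process, started at time $L$.

W.h.p.\ $|z-\xi\cdot u|\le1/2$ and $|z|\le K$ on $[L,\theta_{ij}]$. Hence $\theta_{ij}\le L+\mathcal T\le e^{(I_{ij}+\varepsilon)L}$. Also $|z|\le z_*(\kappa)+1/2\le K_0$ up to time $\theta_{ij}\wedge e^{(I_{ij}-\varepsilon)L}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:FW}}]
Write $z=\xi\cdot u$, $u^\perp=u-z\xi$, $F(z)=z^2/2-\kappa z^p$, $I=I(\kappa)$ and $z_*=z_*(\kappa)$. Then
\[
U=\tfrac12|u^\perp|^2+F(z),\qquad|\nabla U|^2=|u^\perp|^2+F'(z)^2 .
\]
The critical points are $0$, $z_*\xi$ and, for even $p$, $-z_*\xi$. The real zeros of $F'$ are simple. We choose $\delta$ small in terms of $\varepsilon$, and then $\eta_0$ small in terms of $\delta$. In this proof constants may depend on $p,\kappa,K',C_1$, but only those written $C_A$ may depend on $n$ and $A$.

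\textbf{Step 1: No early escape.} Let $\mathcal D=\{|z|<z_*,\ U<I-\delta\}$. Since $F(\pm z_*)\ge I$, we have $U=I-\delta$ on $\partial\mathcal D$. The drift of $\Phi=e^{(1-\delta)LU}$ in $\mathcal D$ is at most
\[
(1-\delta)L\Phi\,\big[-(\delta/2-\eta_0)|\nabla U|^2+\eta_0|\nabla U|+C_A/L\big].
\]
On $\mathcal D\cap\{U\ge\delta\}$ we have $|\nabla U|\ge c_\delta$, so the drift is negative there. On the rest of $\mathcal D$ it is at most $C_ALe^{\delta L}$. By optional stopping, the probability of leaving $\mathcal D$ by time $t$ is at most $(1+C_ALt)e^{\delta L-(1-\delta)(I-\delta)L}$. This proves the first claim.

\textbf{Step 2: Reaching a critical point.} Before $\mathcal T$ the drift of $u$ is $-Au+O(1)$. By Lemma~\ref{lem:comp}(b) and \eqref{eq:mart}, w.h.p.\ $u$ stays inside a ball of some radius $C_A$ until $\mathcal T\wedge e^{(I+\varepsilon)L}$. Let $\mathcal T'$ be the minimum of $\mathcal T$ and the exit time of this ball. It suffices to bound $\mathcal T'$.

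Where $|\nabla U|\ge\delta$, the drift of $U$ is at most $-\delta^2/4$. Since $U$ is bounded on the ball, there is a time $t_1$, independent of $L$, with the following property. Given the past, with probability at least $1/2$, within time $t_1$ either $\mathcal T'$ occurs or $|\nabla U|\le\delta$. In the second case $u$ is within $C\delta$ of a critical point, and we shift time to start there.

\textbf{Step 3: A path over the barrier.} Consider the flow $\dot y=-A\nabla U(y)$, along which $U$ decreases at rate at least $|\nabla U|^2/2$.

Started at $(z_*-\delta)\xi$, it stays in $\{|z|\le z_*-\delta\}$, because $F(z)\le U\le F(z_*-\delta)$. There $U\ge0$, and $|\nabla U|\ge c_\delta$ outside the ball of radius $\delta$. So it enters that ball within time $C_\delta$. Call the time reversal of this path the ascent. Along it, $\int\ip{\nabla U}{A\nabla U}\,dt\le I$.

Started at $(z_*+\delta)\xi$, the flow stays in $\{z\ge z_*+\delta\}$, where $|\nabla U|\ge c_\delta$. Since $U\ge F(z)$, it reaches $z=K'+1$ within time $C_\delta$. Call this path the descent.

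If $u$ starts near $0$, let $\bar u$ be the ascent followed by the descent, with a jump of size $2\delta$ between them. If $u$ starts near $\pm z_*\xi$, let $\bar u$ be $\pm$ the descent.

\textbf{Step 4: Change of measure.} Until $\mathcal T'$ or the end of $\bar u$, put
\[
\vartheta=\mathbf 1_{\mathrm{ascent}}\nabla U(\bar u)+\tfrac12\xi\big(f(\xi\cdot\bar u)-f(\xi\cdot u)\big),\qquad|\vartheta|\le C .
\]
Let $\tilde\PP$ have density $\mathcal Z=\exp\big(L\int\vartheta\cdot d\cM-L\int\ip\vartheta{\Sigma\vartheta}dt\big)$. By Girsanov's theorem, $u$ gains the drift $2\Sigma\vartheta$ under $\tilde\PP$. So, away from the jump,
\[
d(u-\bar u)=\big(-A(u-\bar u)+O(\eta_0)\big)dt+d\tilde\cM,
\]
where $\tilde\cM$ is a $\tilde\PP$-martingale of rate at most $C_A/L$. The initial error and the jump are $O(\delta)$ and decay like $e^{-t/2}$. Hence, with $\tilde\PP$-probability $1-o(1)$, uniformly in the past,
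\[
\sup|u-\bar u|+\Big(\int|u-\bar u|^2dt\Big)^{1/2}\le C\delta+C_\delta\eta_0 .
\]
On this event $\mathcal T'$ occurs before $\bar u$ ends. Since $\ip\xi{A\xi}\le C_1$ and $\Sigma\preceq(1+2\eta_0)A$, we also have
\[
\int\ip\vartheta{\Sigma\vartheta}dt\le(1+2\eta_0)\big(\sqrt I+C\delta+C_\delta\eta_0\big)^2\le I+\varepsilon/4 .
\]
Now $\log\mathcal Z=L\int\vartheta\cdot d\tilde\cM+L\int\ip\vartheta{\Sigma\vartheta}dt$, and the first term has $\tilde\PP$-variance $O(L)$. So under $\PP$, the time $\mathcal T'$ occurs before $\bar u$ ends with probability at least $\frac12e^{-(I+\varepsilon/2)L}$.

Together with Step 2, each block of time of a fixed length contains $\mathcal T'$ with conditional probability at least $\frac14e^{-(I+\varepsilon/2)L}$, unless $\mathcal T'$ has already occurred. Therefore $\mathcal T'\le e^{(I+\varepsilon)L}$ w.h.p.
\end{proof}

\section{Proofs for even $p$ at every temperature}\label{sec:even}

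In this section $p\ge4$ is even, $W\in\mathcal K$ is arbitrary, and constants may depend on $\beta$. Integrals over $\mathcal S_{N,r}$ are taken against the uniform measure.

Given $K_2>0$, choose a smooth compactly supported $\chi$ with $\chi''(z)\ge K_2-\lmin^2z^{p-2}$ on $\R$. For instance, cut off $K_2z^2/2$ at a sufficiently large scale. Put
\[
U=\beta H-L\sum_{k,l}\chi(m_{kl}/\rho),\qquad n_{kl}=(\lambda_k\lambda_l)^{\frac1{p-2}}|m_{kl}|/\rho .
\]
Call the other entries of row $i$ and column $j$ the \emph{neighbors} of $(i,j)$. Define
\begin{align*}
\Omega_{ij}&=\{1-m_{ij}^2\ge4\varrho^2,\text{ and each neighbor has }|m_{kl}|\le2\varrho\text{ or }n_{kl}\le n_{ij}\},\\
\Omega_{ij}'&=\{1-m_{ij}^2\ge\varrho^2,\text{ and each neighbor has }|m_{kl}|\le3\varrho\text{ or }n_{kl}\le n_{ij}+1\}.
\end{align*}

\begin{lem}\label{lem:hardy}
One can choose $K_1$ and $K_2$ so that, for large $N$, every Lipschitz function $g$ supported in $\Omega_{ij}'$ satisfies $\int g^2e^{-U}\le\int|\nabla g|^2e^{-U}$.
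\end{lem}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:even}}]
The sets $\Omega_{ij}$ cover $\mathcal R^c$. Indeed, for $X\notin\mathcal R$, delete the rows and columns of $m$ that contain an entry with $1-m_{kl}^2\le4\varrho^2$. There are fewer than $r$ such entries, and the other entries of the deleted rows and columns are at most $2\varrho$ in absolute value. If $(i,j)$ maximizes $n_{ij}$ among the remaining entries, then $X\in\Omega_{ij}$.

The functions $m_{kl}$ and $(1-m_{ij}^2)^{1/2}$ are $N^{-1/2}$-Lipschitz, and $\varrho\ge\rho$. So $\Omega_{ij}$ is at distance at least $c\sqrt L$ from the complement of $\Omega'_{ij}$. Choose $\varphi_{ij}$ with values in $[0,1]$, equal to one on $\Omega_{ij}$, supported in $\Omega'_{ij}$, and with $|\nabla\varphi_{ij}|^2\le C/L$. For $g\in C_c^\infty(\mathcal R^c)$, Lemma~\ref{lem:hardy} gives
\[
\int g^2e^{-U}\le\sum_{i,j}\int(\varphi_{ij}g)^2e^{-U}\le2r^2\int|\nabla g|^2e^{-U}+\frac CL\int g^2e^{-U}.
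\]
The last term can be absorbed, since $L\to\infty$. As $|U-\beta H|\le CL$, the Gibbs measure $\pi\propto e^{-\beta H}$ satisfies $\pi(g^2)\le e^{CL}\pi(|\nabla g|^2)$.

Thus the semigroup killed on $\mathcal R$ has norm at most $\exp(-te^{-CL})$ on $L^2(\pi)$. This bounds the probability that $\mathcal T_{\mathcal R}>t$ when $X_0\sim\pi$. The uniform law has density at most $e^{\beta\osc H}\le e^{CN\Lambda}$ with respect to $\pi$, and the proposition follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hardy}}]
\textbf{Step 1: A family of curves.} Let $a=m_{ij}$ and $s=1-a^2$. Write $x_j=av_i+\sqrt s\,y$ with $y\in\Sp$ orthogonal to $v_i$. Rotating the whole frame in the plane of $v_i$ and $y$ gives a curve $X(a)$, $a\in(-1,1)$:
\[
x_j(a)=av_i+\sqrt s\,y,\qquad x_l(a)=\alpha_l(\sqrt s\,v_i-ay)+y_l\quad(l\ne j).
\]
Here $y_l\perp v_i,y$ and $\sum_l\alpha_l^2\le1$. Hence $|X'|^2\le2N/s$ and $|X''|\le C\sqrt Ns^{-3/2}$.

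Under the uniform measure, $a$ is independent of $y$ and has density proportional to $s^{(N-3)/2}$. Given $x_j$, the other columns form a uniform frame in $x_j^\perp$, which the rotation carries to a uniform frame in $y^\perp$. So $a$ is independent of $X(0)$.

Along the curve, each neighbor of $(i,j)$ is a constant multiple of $\sqrt s$, and the squares of the neighbors sum to at most $2s$. All other entries of $m$ are affine in $a$.

\textbf{Step 2: Concavity.} Let $\hat U(a)=U(X(a))-\frac{N-1}2\log s$. We claim that $-\hat U''\ge2N/s$ on $\Omega'_{ij}$. The entry $(k,l)$ enters $-U$ through $\Phi_{kl}(m)=N\Lambda\lambda_k\lambda_lm^p+L\chi(m/\rho)$, and
\[
\Phi_{kl}''\ge N\big[K_2+(p^2-p-1)n_{kl}^{p-2}\big].
\]
So every affine entry contributes a nonnegative amount to $-\hat U''$, and we keep only that of $(i,j)$. For a neighbor,
\[
\partial_a^2m_{kl}^p=p\,m_{kl}^p\,\frac{(p-1)a^2-1}{s^2}\ge-\frac{p\,m_{kl}^p}s .
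\]
On $\Omega'_{ij}$, the $p$th powers of the neighbors therefore contribute at least $-N[2p(n_{ij}+1)^{p-2}+CK_1^p/s]$. Their $\chi$ terms contribute $O(L/s^2)=o(N/s^2)$. The noise tensor and the logarithm contribute $O(N/s^2)$.

Since $p^2-3p-1\ge3$, these bounds give, for large $N$,
\[
-\hat U''/N\ge K_2+2n_{ij}^{p-2}-CK_1^p/s-C/s^2,
\]
with $C$ independent of $K_1$ and $K_2$. If $\varrho^2\le s\le1/2$, then $n_{ij}^{p-2}\ge c\Lambda$, while $1/s=o(\Lambda)$ and $1/s^2\le\Lambda/K_1^4$. The claim then holds for large $K_1$. If $s\ge1/2$, it holds once $K_2$ is large in terms of $K_1$.

\textbf{Step 3: Integration.} On each curve $g$ has compact support in $(-1,1)$. Expanding $\int(g'-\hat U'g)^2e^{-\hat U}da\ge0$ and integrating by parts gives $\int(g')^2e^{-\hat U}da\ge\int(-\hat U'')g^2e^{-\hat U}da$. We have $(g')^2\le2N|\nabla g|^2/s$. By Step 2,
\[
\int g^2e^{-U}s^{\frac{N-3}2}da\le\int|\nabla g|^2e^{-U}s^{\frac{N-3}2}da .
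\]
Averaging over $X(0)$ proves the lemma.
\end{proof}

\appendix
\section{The mean of the pure noise dynamics}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mean}}]
A standard Gaussian conditioned on a convex set is a $1$-Lipschitz image of a standard Gaussian \cite{Caf}. So the law of $W$ on $\mathcal K$ satisfies the Gaussian Poincar\'e and concentration inequalities.

For $F(x)=x$ or $F=b$, let $\mu_t^F(W)=\E[F(\bar x_j(t))\mid W]$. This vector is equivariant under rotations of $W$, so $\E\mu_t^F=0$. Let $b_Y$ be the field $b$ built from a tensor $Y$ in place of $W$. Duhamel's formula gives the derivative in direction $Y$:
\begin{equation}\label{eq:duhamel}
\partial_Y\mu_t^F=\mathbf 1_{F=b}\,\E[b_Y(\bar x_j(t))\mid W]-\beta\lambda_j\int_0^t\E\big[(\nabla e^{(t-s)\cL_j}F\cdot b_Y)(\bar x_j(s))\mid W\big]ds .
\end{equation}
Here $\|\nabla e^{(t-s)\cL_j}F\|\le Ce^{-(t-s)/2}$, and $|b_Y|\le p|Y|$ on $\Sp$. Hence $\mu_t^F$ is $C$-Lipschitz on $\mathcal K$. It remains to show that $\E|\mu_t^F|^2\le C$.

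Let $Y$ run over an orthonormal basis of tensors. For $x,x'\in\Sp$ with overlap $R_{12}=\ip x{x'}/N$, the matrix $\sum_Yb_Y(x)b_Y(x')^\top$ equals
\[
pR_{12}^{p-1}\mathrm{Id}+p(p-1)R_{12}^{p-2}x'x^\top/N,
\]
multiplied on the two sides by the tangent projections at $x$ and $x'$. Since $p\ge3$, its nuclear norm is at most $pNR_{12}^2+p^2$.

Given $W$, let $x,x'$ be independent copies of $\bar x_j(s)$, and write $\mu_s$ for their mean. Their covariance has bounded operator norm, by concentration. Therefore
\[
\E[NR_{12}^2\mid W]=N^{-1}\big|\mu_s\mu_s^\top+\mathrm{Cov}(x\mid W)\big|^2\le2|\mu_s|^2+C .
\]
So for any matrix valued function $G$ with $\|G\|\le1$,
\[
\sum_Y\big|\E[G(x)b_Y(x)\mid W]\big|^2=\E\Big[\sum_Y\ip{G(x)b_Y(x)}{G(x')b_Y(x')}\Bigm|W\Big]\le C(1+|\mu_s|^2).
\]
Put $\mu_*=\sup_s(\E|\mu_s|^2)^{1/2}\le\sqrt N$. The Poincar\'e inequality, \eqref{eq:duhamel} and Minkowski's inequality give
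\[
(\E|\mu_t^F|^2)^{1/2}\le C(\mathbf 1_{F=b}+\beta)(1+\mu_*).
\]
Taking $F(x)=x$ and $\beta_0$ small yields $\mu_*\le1$. The case $F=b$ follows. Letting $t\to\infty$ gives the claim for $\pi_j(x)$.
\end{proof}

\end{document}
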